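# Confident Errors without Constraints: The Optimal Convex Loss for Reliable Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

ReliableNet bounds the Joint Confident-Wrong (JCW) probability, the probability that a classifier errs with confidence at least $\varepsilon$, by adding a chance constraint to risk minimization. We ask how large JCW can be at an *unconstrained* risk minimizer, over all distributions and all models whose logits can be rescaled, and which loss makes this worst case smallest. For cross-entropy the worst case decays only like $1/\ln\frac1{1-\varepsilon}$, and we compute its constant. We construct a convex, strictly proper $K$-class loss whose worst case is exactly $\min\{1,(K-1)(1-\varepsilon)\}$, simultaneously for all $\varepsilon\ge e/(1+e)$. No convex strictly proper loss has a smaller constant than $K-1$ as $\varepsilon\to1$, whereas a nonconvex one attains the constant $1$. The optimal convex loss is unbounded below, and this is necessary: an integral test determines the rates available to nonnegative convex losses. The guarantees extend to finite samples, without norm or moment assumptions, for linear models and for temperature scaling.

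## 1 Introduction

A prediction issued with 99.9% confidence is likely to be acted on without review. If the classifier is calibrated, at most 0.1% of inputs receive such a prediction wrongly. Fitted models are usually misspecified, however, and minimizing a risk need not make them calibrated.

Akazan et al. (2026) isolate this failure as the JCW probability. They argue that empirical risk minimization (ERM) does not control it directly, and they impose $\mathrm{JCW}\le\alpha$ as a nonconvex constraint at a threshold $\varepsilon$ fixed in advance. This raises a question about the problem before the constraint is added. *How often can a risk minimizer be confidently wrong, and how far can the choice of loss alone prevent it?*

We write $J_\ell(\varepsilon)$ for the worst-case JCW of a minimizer of the loss $\ell$. The only assumption on the model is that it can rescale its logits, as any network with a trainable linear last layer can. We consider strictly proper losses, so that a correctly specified model recovers the true probabilities. This rules out avoiding confident errors by never being confident. The answer, for fixed $K$ and $\varepsilon\to1$, is as follows.

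| Strictly proper losses allowed | Best worst-case JCW |
|---|---|
| all | $(1+o(1))(1-\varepsilon)$ |
| convex in the logits | $(K-1)(1-\varepsilon)$ |
| convex and nonnegative | $(1-\varepsilon)\big(\ln\ln\frac1{1-\varepsilon}\big)^\gamma$ is attainable iff $\gamma>1$ |
| cross-entropy only | $(w_K+o(1))/\ln\frac1{1-\varepsilon}$, where $w_Ke^{w_K}=(K-1)/e$ |

We make three contributions.

- We give an exact formula for $J_\ell$ for every convex strictly proper loss. It shows that binary logistic regression, at its population optimum, can be wrong with 99.9% confidence on about 3.9% of all inputs.
- We construct a convex loss that reduces this figure to 0.1%, the value for a calibrated classifier. One fit serves all thresholds above $e/(1+e)\approx0.731$, and we give finite-sample versions of the guarantee.
- We prove matching lower bounds. Convexity costs exactly the factor $K-1$, and nonnegativity costs a further unbounded factor.

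Section 2 reviews earlier work. Section 3 defines and computes $J_\ell$. Section 4 gives the constructions, the lower bounds and the finite-sample results. Section 5 compares losses numerically, and Section 6 concludes.

## 2 State-of-the-Art

One line of work relates *loss minimization to calibration*. Błasiok et al. (2023) show that a predictor is smoothly calibrated when Lipschitz post-processing cannot improve its loss, and that logistic regression can fail this condition. Nakkiran et al. (2025) identify local optimality along a family of perturbations with a weighted form of calibration. For temperature scaling (Guo et al., 2017), Mattei and Loureiro (2026) describe the optimality condition as a moment equation. We use the same first-order principle in the single direction of rescaling, and ask what it implies about the tail.

A second line concerns the *design of proper losses*. Buja et al. (2005) and Reid and Williamson (2010) study binary proper losses and their convexity, and Reid et al. (2012) treat the multiclass case. Tan and Zhang (2022) develop pairwise and norm-based multiclass families. Our optimal loss has their pairwise form, with a new scalar function. For a nonnegative loss, Markov's inequality applied to the risk already bounds JCW. It gives $\ln K/\ln\frac1{1-\varepsilon}$ for cross-entropy and $\sqrt{(1-\varepsilon)/\varepsilon}$ for the binary exponential loss of boosting (Friedman et al., 2000).

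The closest earlier idea comes from *propensity score estimation*. Tan (2020) studies an asymmetric logistic-model loss whose intercept equation is $\mathbb E[T/\pi(X)]=1$, for a binary label $T$ and fitted probability $\pi$. Markov's inequality then bounds the confident errors on *one* class by $1-\varepsilon$, and the other class needs a separate fit. The symmetric counterpart of this loss (see Zhao, 2019) has no such guarantee, as Section 5 shows.

Finally, *constrained and post-hoc methods* target a chosen operating point. ReliableNet constrains one pair $(\varepsilon,\alpha)$ during training, and conformal risk control (Angelopoulos et al., 2024) selects a threshold on held-out data. Our bound holds at all high thresholds because it comes from one expectation inequality, in the manner of an e-value (Grünwald, 2024). To our knowledge, the optimal worst-case JCW of a risk minimizer has not been determined before.

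## 3 Problem Definition

### 3.1 Setup

Let $(X,Y)\sim P$ with $Y\in\{1,\dots,K\}$ and $K\ge2$. A classifier $f$ outputs logits $z=f(X)\in\mathbb R^K$, with softmax probabilities $p(z)$. We write $\mathbf e_j$ for the standard basis vectors and $H$ for Shannon entropy. For $\varepsilon\in(1/2,1)$ put
$$t=\ln\frac{\varepsilon}{1-\varepsilon},\qquad \kappa=\ln(K-1),\qquad \varepsilon_0=\frac e{1+e}.$$
Thus $1-\varepsilon=1/(1+e^t)$, and $\varepsilon\ge\varepsilon_0$ means $t\ge1$. Define
$$\mathcal W_\varepsilon=\{(z,y):p_k(z)\ge\varepsilon\text{ for some }k\ne y\},\qquad \mathrm{JCW}_\varepsilon(f)=\Pr\{(f(X),Y)\in\mathcal W_\varepsilon\}.$$
The margin of error $M(z,y)=\max_{k\ne y}z_k-z_y$ satisfies $M\ge t$ on $\mathcal W_\varepsilon$.

A *loss* is a family of $C^1$ functions $\ell_y:\mathbb R^K\to\mathbb R$ that are unchanged when a constant is added to all logits. It is *convex* if every $\ell_y$ is convex. It is *strictly proper* if, for every $z$, the map $u\mapsto\sum_yp_y(z)\ell_y(u)$ is minimized exactly when $p(u)=p(z)$.

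The derivative of the loss under rescaling is
$$D_y(z)=\langle z,\nabla\ell_y(z)\rangle=\tfrac{d}{d\beta}\ell_y(\beta z)\big|_{\beta=1}.$$
Properness gives
$$\sum_yp_y(z)D_y(z)=0.\tag{1}$$

We also use the log-odds $L_k=\ln\frac{p_k}{1-p_k}$ and $R_k=\langle z,\nabla L_k\rangle$. If $q$ is the softmax of $(z_j)_{j\ne k}$, then $R_k=z_k-\sum_{j\ne k}q_jz_j=L_k+H(q)$. Hence
$$L_k\le R_k\le L_k+\kappa.\tag{2}$$

### 3.2 The Worst-Case Confident-Error Profile

**Definition 3.1.** The *profile* $J_\ell(\varepsilon)$ is the supremum of $\mathrm{JCW}_\varepsilon(f)$ over all finitely supported $P$ and all $f$ such that $\beta=1$ minimizes
$$r(\beta)=\mathbb E\,\ell_Y(\beta f(X)),\qquad\beta\ge0.$$
For arbitrary $P$, we call $f$ *stationary* if $\mathbb E\,D_Y(f(X))\le0$.

Every strictly proper loss has $J_\ell(\varepsilon)\ge1-\varepsilon$. To see this, take a single input with $\max_kp_k(z)=\varepsilon$ and draw $Y$ from $p(z)$.

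Our upper bounds need only stationarity, which holds well beyond global minimizers.

**Lemma 3.2 (Stationarity).** *Suppose $r(\beta)\ge r(1)$ for all $\beta<1$ close to $1$. If $P$ is finitely supported, or if $\ell$ is convex and $\mathbb E|\ell_Y(f(X))|<\infty$, then $f$ is stationary.*

*Proof.* In the first case $\mathbb ED=r'(1)\le0$. In the second, the quotients $(\ell_Y(f)-\ell_Y(\beta f))/(1-\beta)$ increase to $D_Y(f)$ as $\beta\uparrow1$. They are bounded below by the integrable quotient at $\beta=0$, and their means are nonpositive for $\beta$ near $1$. Monotone convergence finishes the proof. ∎

The hypothesis on $r$ holds at every local minimizer of a network with a trainable affine last layer, with or without weight decay. Shrinking that layer maps $f$ to $\beta f$ and does not increase the penalty.

**Theorem 3.3 (Exact formula).** *For a strictly proper loss, set*
$$A=\sup_{z,y}\big(-D_y(z)\big),\qquad B(\varepsilon)=\inf_{(z,y)\in\mathcal W_\varepsilon}D_y(z),\qquad \bar J_\ell(\varepsilon)=\frac{A}{A+\max\{B(\varepsilon),0\}},$$
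*with $\bar J_\ell=1$ if $A=\infty$. Every stationary $f$ satisfies $\mathrm{JCW}_\varepsilon(f)\le\bar J_\ell(\varepsilon)$, so $J_\ell\le\bar J_\ell$. If $\ell$ is convex, then $J_\ell=\bar J_\ell$.*

*Proof.* For nonconstant $z$, the function $\beta\mapsto\sum_yp_y(z)\ell_y(\beta z)$ is strictly smaller at $1$ than at $0$ and $2$. Hence $D$ takes both signs, and $A>0$.

For the upper bound we may assume $A<\infty$ and $B>0$. The variable $A+D_Y(f(X))$ is nonnegative, has mean at most $A$, and is at least $A+B$ on the confident-wrong event. Markov's inequality gives the bound.

Now let $\ell$ be convex. Then $r$ is convex, so any finitely supported law of $(z,y)$ with $\mathbb ED=0$ is admissible in Definition 3.1. Pick a point of $\mathcal W_\varepsilon$, and let $b$ be the value of $D$ there.

- If $b>0$, pick a second point with $D=-a<0$. Give the two points masses $a/(a+b)$ and $b/(a+b)$. Then $\mathbb ED=0$ and $\mathrm{JCW}\ge a/(a+b)$.
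- If $b\le0$, note that $D$ is unbounded above, because convexity gives $D_y(\lambda z)\ge\lambda D_y(z)$ for $\lambda\ge1$. An arbitrarily small mass elsewhere therefore makes $\mathbb ED=0$, and $J_\ell=1$.

If the second case never occurs, let $a\to A$ and $b\to B$ in the first. ∎

**Remark 3.4 (The worst case occurs in ordinary regression).** Suppose $\ell$ is convex and treats the classes symmetrically. In the examples above, take $X$ to be the centered logit vector and average the law of $(X,Y)$ over class permutations.

The matrix $G=\mathbb E[\nabla\ell_Y(X)X^\top]$ commutes with permutations, annihilates the all-ones vector, and has trace $\mathbb ED=0$. Hence $G=0$. The vector $\mathbb E\nabla\ell_Y(X)$ has equal entries summing to zero, so it also vanishes. The identity map is therefore a global minimizer over *all* affine models, and the same worst case arises for multinomial regression with an intercept.

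**Remark 3.5 (Smoothness).** For convex proper losses the $C^1$ assumption is automatic. Properness and local Lipschitz continuity give
$$0\le\sum_yp_y(z)\big(\ell_y(u)-\ell_y(z)\big)\le\sum_y\big(p_y(z)-p_y(u)\big)\big(\ell_y(u)-\ell_y(z)\big)=O(\|u-z\|^2).$$
So $\sum_yp_y(z)\ell_y$ has a unique subgradient at $z$, and hence so does each $\ell_y$.

### 3.3 The Profile of Cross-Entropy

**Proposition 3.6.** *Let $w_K>0$ solve $w_Ke^{w_K}=(K-1)/e$. For $\ell_y=-\ln p_y$,*
$$\frac{w_K}{w_K+\varepsilon t}\le J_{\mathrm{CE}}(\varepsilon)\le\frac{w_K}{w_K+\max\{\varepsilon t-(1-\varepsilon)\kappa,\,0\}}.$$
*The two sides coincide for $K=2$, where $w_2\approx0.2785$.*

*Proof.* By (2),
$$-D_y=\frac{R_y}{1+e^{L_y}}\le\frac{L_y+\kappa}{1+e^{L_y}},$$
with equality when the other logits are equal. The right side is maximized when $e^{-L_y}=L_y+\kappa-1$. This common value is $w_K$, and it also equals the maximum. Thus $A=w_K$.

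We can also write $D_y=-\ln p_y-H(p)$. On $\mathcal W_\varepsilon$, with top probability $c\ge\varepsilon$, we have $p_y\le1-c$ and $H(p)\le H(c,1-c)+(1-c)\kappa$. Therefore
$$D_y\ge c\ln\tfrac c{1-c}-(1-c)\kappa\ge\varepsilon t-(1-\varepsilon)\kappa.$$
Letting $p\to(\varepsilon,1-\varepsilon,0,\dots,0)$ with $y=2$ gives $B\le\varepsilon t$. Now apply Theorem 3.3. ∎

## 4 Methodology

### 4.1 A Convex Loss with a Linear Profile

Theorem 3.3 suggests making $D$ constant on confident correct predictions, which calls for a logarithmic tail. Properness then determines the other tail. Define
$$\varphi(m)=\begin{cases}-\ln m,&m\ge1,\\ 2e^{(1-m)/2}-2,&|m|\le1,\\ 2e-2+\int_1^{-m}\frac{e^x}{x}\,dx,&m\le-1,\end{cases}\qquad\qquad \ell^\star_y(z)=\sum_{k\ne y}\varphi(z_y-z_k).$$
On the three intervals, $\varphi'(m)$ equals $-1/m$, $-e^{(1-m)/2}$ and $-e^{|m|}/|m|$, respectively.

**Theorem 4.1 (Upper bound).** *The loss $\ell^\star$ is convex and strictly proper. Under any $P$, every stationary $f$ satisfies*
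$$\mathbb E\big[(1+e^M)\mathbf 1\{M\ge1\}\big]\le K-1,\qquad M=M(f(X),Y).\tag{3}$$
*Hence $\mathrm{JCW}_\varepsilon(f)\le(K-1)(1-\varepsilon)$ for all $\varepsilon\ge\varepsilon_0$. For these $\varepsilon$,*
$$J_{\ell^\star}(\varepsilon)=\min\{1,(K-1)(1-\varepsilon)\}.$$

*Proof.* The derivative $\varphi'$ is continuous, negative and increasing, so $\ell^\star$ is convex. It also satisfies
$$\varphi'(-m)=e^m\varphi'(m).\tag{4}$$
The risk $\sum_yp_y\ell^\star_y(u)$ is a sum, over unordered pairs of classes, of $p_y\varphi(m)+p_k\varphi(-m)$ with $m=u_y-u_k$. By (4), this term has derivative $|\varphi'(m)|(p_ke^m-p_y)$. Its unique minimizer is $m=\ln(p_y/p_k)$, which proves strict properness.

Put $\chi(m)=1+m\varphi'(m)$. Then $\chi(m)=0$ for $m\ge1$, and $\chi(m)=1+e^{-m}$ for $m\le-1$. Moreover $\chi\ge0$ everywhere, since $m\le e^{(m-1)/2}$ for $m\le1$. Consequently
$$K-1+D_y(z)=\sum_{k\ne y}\chi(z_y-z_k)\ge(1+e^M)\mathbf 1\{M\ge1\}.$$
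Taking expectations gives (3). Since $M\ge t$ on $\mathcal W_\varepsilon$, the JCW bound follows.

Finally, $A=K-1$, attained at $z=\mathbf e_y$. Taking $y=2$ and $z=(0,-s,-r,\dots,-r)$, with $r\to\infty$ and then $s\downarrow t$, shows that $A+B=1+e^t$. Theorem 3.3 gives the profile. ∎

So when $\varepsilon\ge\varepsilon_0$ and $\alpha\ge(K-1)(1-\varepsilon)$, the ReliableNet constraint holds at every minimizer of $\ell^\star$ without being imposed. Other operating points need only a rescaling that does not depend on the data.

**Corollary 4.2 (Arbitrary budgets).** *Let $f$ be stationary for $\ell^\star$, let $\varepsilon\in(1/2,1)$ and $\alpha\in(0,1)$, and put $s=\max\{1,\ln\frac{K-1}\alpha\}$. Then $\mathrm{JCW}_\varepsilon(\beta f)\le\alpha$ for every $0<\beta\le t/s$.*

*Proof.* A confident error of $\beta f$ forces $M(f(X),Y)\ge t/\beta\ge s$. By (3), this event has probability at most $(K-1)/(1+e^s)\le\alpha$. ∎

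### 4.2 The Price of Convexity

The factor $K-1$ enters Theorem 4.1 through a sum over pairs. We now show that no other convex construction avoids it, pairwise or not, symmetric or not.

The proof compares two configurations. When $K-1$ unlikely classes are tied, (1) forces them to share one allowance for the growth of the loss. When only one of them competes with the top class, a small profile forces its loss to grow quickly. Convexity shows that the second loss is no larger than the first.

In the next two lemmas $\ell$ is convex and strictly proper, with $A<\infty$. We multiply $\ell$ by a constant so that $A=1$.

**Lemma 4.3 (Monotonicity).** *For $j\ne y$, we have $\partial_j\ell_y\ge0$ everywhere.*

*Proof.* By (1), $\sum_kp_k(1+D_k)=1$, and all terms are nonnegative. Hence $D_y\le1/p_y$. On the ray $-\lambda\mathbf e_j$, $\lambda\ge0$, we have $p_y\ge1/K$, so
$$\lambda\,\tfrac d{d\lambda}\ell_y(-\lambda\mathbf e_j)\le K.$$
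The derivative is nondecreasing in $\lambda$, so it can never be positive. Thus $\ell_y(-\lambda\mathbf e_j)\le\ell_y(0)$.

For any $z$ and $0<h<\lambda$, convexity now gives
$$\ell_y\big((1-\tfrac h\lambda)z-h\mathbf e_j\big)\le(1-\tfrac h\lambda)\ell_y(z)+\tfrac h\lambda\ell_y(0).$$
Letting $\lambda\to\infty$ yields $\ell_y(z-h\mathbf e_j)\le\ell_y(z)$. ∎

For $y\ge2$, let $z^y(s,r)$ have entry $0$ in position $1$, entry $-s$ in position $y$, and $-r$ elsewhere. Define
$$u(s,r)=\frac1{K-1}\sum_{y=2}^K\ell_y\big(z^y(s,r)\big),\qquad I(s)=e+\int_1^s\frac{e^x}x\,dx.$$
The function $u$ is convex. We denote its partial derivatives by $u_s$ and $u_r$.

We have $I(s)\sim e^s/s$ as $s\to\infty$. Also $I(s)\le2e^s/s$ for $s\ge1$. Indeed, $2e^s/s-I(s)$ has derivative $e^s(s-2)/s^2$, so it is smallest at $s=2$, where $I(2)\le e^2$.

**Lemma 4.4 (Comparison).**

*(a) We have $u_s\ge0$. If $x>0$, $r\ge0$ and $e^{-x}+(K-2)e^{-r}\le e^{-t}$, then $u_s(x,r)\ge B(\varepsilon)/x$.*

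*(b) For $1\le s\le r$,*
$$u(s,r)-u(0,r)\le\frac{I(s)}{K-1}+e+\ln r.$$

*Proof.* Lemma 4.3 gives $u_r\le0$. Shift invariance gives $\partial_y\ell_y=-\sum_{j\ne y}\partial_j\ell_y\le0$, so $u_s\ge0$. Since $z^y$ is linear in $(s,r)$,
$$s\,u_s+r\,u_r=\frac1{K-1}\sum_{y=2}^KD_y\big(z^y(s,r)\big).\tag{5}$$

(a) The hypothesis says that $p_1(z^y(x,r))\ge\varepsilon$. At $s=x$, the right side of (5) is therefore at least $B(\varepsilon)$. The claim follows from $u_r\le0$.

(b) Put $g_j(s)=\sum_{y\ne j}\ell_y(s\mathbf e_j)$. At $z=s\mathbf e_j$ we have $p_j/p_y=e^s$ for all $y\ne j$, so (1) gives
$$s\,g_j'(s)=\sum_{y\ne j}D_y(s\mathbf e_j)=-e^sD_j(s\mathbf e_j)\le e^s.$$
Thus $g_j'(s)\le e^s/s$ for $s\ge1$, and by convexity $g_j'\le e$ on $[0,1]$. Since $u(s,s)=g_1(s)/(K-1)$ and $u_r\le0$,
$$u(s,r)\le u(s,s)\le u(0,0)+\frac{I(s)}{K-1}.\tag{6}$$

Next, using $\partial_j\ell_1(0)\ge0$ for $j\ge2$,
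$$-u_r(0,0)=\frac1{K-1}\sum_{j\ge2}\ \sum_{y\notin\{1,j\}}\partial_j\ell_y(0)\le\frac1{K-1}\sum_{j\ge2}g_j'(0)\le e.$$
Convexity then gives $u(0,1)\ge u(0,0)-e$. By (5), $u_r(0,r)\ge-1/r$, so
$$u(0,r)\ge u(0,0)-e-\ln r.$$
Subtracting this from (6) proves (b). ∎

**Theorem 4.5 (Lower bound).** *Every convex strictly proper loss satisfies the following.*

*(i) $\displaystyle\limsup_{\varepsilon\to1}\frac{J_\ell(\varepsilon)}{1-\varepsilon}\ge K-1$.*

*(ii) For every $\varepsilon\ge\varepsilon_0$,*
$$\frac1{J_\ell(\varepsilon)}\le\frac{15}{(K-1)(1-\varepsilon)}+(t+1)\big(6+\ln(t+2)\big).$$

*Proof.* If $A=\infty$, then $J_\ell=1$ and both claims are trivial. So assume $A=1$.

(i) Suppose $J_\ell(\varepsilon)\le C(1-\varepsilon)$ for all $\varepsilon$ near $1$. By Theorem 3.3, $B(\varepsilon)\ge e^t/C-1$ for large $t$.

Take $r=2s$ with $s$ large. For $x\in[s/2,s]$, apply Lemma 4.4(a) at the threshold defined by
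$$e^{-t}=e^{-x}+(K-2)e^{-2s}\le e^{-x}(1+Ke^{-s}).$$
This gives $u_s(x,2s)\ge(1-o(1))\,e^x/(Cx)$, uniformly in $x$ as $s\to\infty$. Integrating, and using $u_s\ge0$ on $[0,s/2]$,
$$u(s,2s)-u(0,2s)\ge(1-o(1))\frac{e^s}{Cs}.$$
By Lemma 4.4(b), the left side is at most $(1+o(1))\,e^s/((K-1)s)$. Hence $C\ge K-1$.

(ii) We may assume $B=B(\varepsilon)>0$, so that $1/J_\ell=1+B$. Put
$$s=\max\{t+2,\ln K\},\qquad r=2s,\qquad d=s-t-1\ge1.$$
Then $e^{-t-1}+(K-2)e^{-r}\le e^{-t-1}+e^{-t-2}\le e^{-t}$. Lemma 4.4(a) gives $u_s(t+1,r)\ge B/(t+1)$. By convexity and $u_s\ge0$,
$$u(s,r)-u(0,r)\ge\frac{dB}{t+1}.$$
Now use Lemma 4.4(b), together with $I(s)\le2e^s/s$ and $e^s\le e^{t+2}+K$:
$$B\le\frac{t+1}d\left[\frac2s\Big(\frac{e^{t+2}}{K-1}+2\Big)+e+\ln(2s)\right]\le\frac{2e^{t+2}}{K-1}+4+(t+1)\big(e+\ln(2t+4)\big).$$
The last step uses $t+1\le s\le d(t+2)$, and $(a+\ln d)/d\le a$ for $a,d\ge1$. The claim follows from $2e^2<15$, $e^t\le1/(1-\varepsilon)$ and $5\le\frac52(t+1)$. ∎

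Part (i) shows that the constant in Theorem 4.1 is optimal. Part (ii) also covers losses designed for a single threshold. Such a loss improves on $\ell^\star$ by at most a factor of $16$ whenever
$$(K-1)(1-\varepsilon)\le\frac1{(t+1)(6+\ln(t+2))}.$$
Outside this range, no convex strictly proper loss has a worst case below order $1/(t\ln(t+2))$. The second term in (ii) cannot be replaced by a constant, as the Appendix shows.

The next result confirms that convexity is the cause of the factor $K-1$.

**Proposition 4.6 (Without convexity).** *For every $K$ there is a strictly proper loss such that, for all $\varepsilon\ge\varepsilon_0$,*
$$J_\ell(\varepsilon)\le\bar J_\ell(\varepsilon)\le\frac{1-\varepsilon}\varepsilon\Big(1+\frac{1+\kappa}t\Big).$$
*In particular, $J_\ell(\varepsilon)/(1-\varepsilon)\to1$.*

*Proof.* Let $v(x)=0$ for $x\le0$, and $v(x)=\min\{x,1\}/(x+\kappa+1)$ for $x>0$. With $\eta=(\kappa+2)^{-2}$, define
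$$\ell_y=-\int_0^{L_y}v(x)\,dx+\sum_{k\ne y}\int_0^{L_k}e^xv(x)\,dx-\eta\ln p_y.$$
Under a label distribution $\pi$, the expected integral terms split into one function of each $L_k$. That function has derivative $v(L_k)\big((1-\pi_k)e^{L_k}-\pi_k\big)$, so it is minimized at $p_k=\pi_k$. The cross-entropy term makes the loss strictly proper.

At most one $L_k$ is positive. If $L=L_y>0$, then (2) gives
$$-D_y\le\frac{L+\kappa}{L+\kappa+1}+\eta(L+\kappa)e^{-L}\le1,$$
because $(L+\kappa+1)^2\le(\kappa+2)^2(1+L/2)^2\le e^L/\eta$.

Otherwise, the cross-entropy term contributes at least $-\eta\ln K\ge-1$ to $D_y$. The remaining contribution is $\sum_{k\ne y}e^{L_k}v(L_k)R_k\ge0$. On $\mathcal W_\varepsilon$ some $k\ne y$ has $L_k\ge t\ge1$, so by (2) this contribution is at least $e^tt/(t+\kappa+1)$.

Hence $A\le1$ and $1+B\ge e^tt/(t+\kappa+1)$. Theorem 3.3 gives the bound, and the limit follows from $J_\ell\ge1-\varepsilon$. ∎

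### 4.3 The Price of Nonnegativity

Unlike the usual classification losses, $\ell^\star$ is unbounded below. The next theorem shows that this is unavoidable.

**Theorem 4.7 (Integral test).** *Let $h:[1,\infty)\to(0,\infty)$ be continuous and nondecreasing, with $e^t/(t\,h(t))$ nondecreasing for large $t$. A nonnegative convex strictly proper loss with $J_\ell(\varepsilon)\le h(t)(1-\varepsilon)$ for all $\varepsilon$ near $1$ exists if and only if*
$$\int_1^\infty\frac{dt}{t\,h(t)}<\infty.$$

*Proof.* Suppose such a loss exists. Since $h(t)e^{-t}=O(1/t)$, eventually $J_\ell\le1/2$. Theorem 3.3 then gives $A<\infty$ and
$$B(\varepsilon)\ge\frac A{2J_\ell(\varepsilon)}\ge\frac{Ae^t}{2h(t)}.$$
At $z=s\mathbf e_1$ with $s=t+\kappa$ we have $p_1=\varepsilon$, so every label $y\ne1$ is a confident error. By (1),
$$s\,\frac d{ds}\ell_1(s\mathbf e_1)=-e^{-s}\sum_{y\ne1}D_y(s\mathbf e_1)\le-e^{-t}B(\varepsilon)\le-\frac A{2h(t)}.$$
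As $\ell_1$ is bounded below, $\int^\infty dt/((t+\kappa)h(t))$ converges.

Conversely, suppose the integral converges, so that $h\to\infty$. Choose $a\ge1$ such that $h(a)\ge K-1$ and $e^t/(t\,h(t))$ is nondecreasing on $[a,\infty)$. Put $g(x)=1$ for $x\le a$, and $g(x)=h(a)/h(x)$ for $x>a$. Define
$$\varphi_h(m)=\int_m^\infty|\varphi'(x)|\,g(|x|)\,dx,$$
which is finite and nonnegative. Its derivative is continuous, negative and nondecreasing, and it satisfies (4). As in Theorem 4.1, the pairwise loss built from $\varphi_h$ is convex and strictly proper.

Since $g\le1$, we have $1+m\varphi_h'(m)\ge0$ everywhere. For $m\le-t\le-a$,
$$1+m\varphi_h'(m)=1+e^{|m|}g(|m|)\ge g(t)(1+e^t).$$
Markov's inequality applied to $K-1+D$ gives $J_\ell(\varepsilon)\le(K-1)(1-\varepsilon)/g(t)\le h(t)(1-\varepsilon)$. ∎

Taking $h(t)=C(1+\ln t)^\gamma$ gives the third row of the table in Section 1. In particular, no nonnegative convex strictly proper loss has $J_\ell(\varepsilon)=O(1-\varepsilon)$.

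### 4.4 Finite-Sample Guarantees

Theorem 4.1 applies directly to the empirical distribution. We now pass to new data, using an i.i.d. sample of size $n$ from $P$.

**Theorem 4.8 (Out-of-sample bounds).**

*(i) Linear models. Let $f_\theta(x)$ be linear in $\theta\in\mathbb R^d$. For $\rho\in(0,1)$ put*
$$\Delta=\frac{(d+1)\ln(2nK)+\ln(4/\rho)}n.$$
*With probability at least $1-\rho$, every $f_\theta$ that is stationary for $\ell^\star$ on the sample satisfies*
$$\mathrm{JCW}_\varepsilon(f_\theta)\le\Big(\sqrt{(K-1)(1-\varepsilon)}+2\sqrt\Delta\Big)^2\qquad\text{for all }\varepsilon\ge\varepsilon_0.$$

*(ii) Temperature scaling. Let $f$ be any fixed classifier and $\ell$ any strictly proper loss. Let $\hat\beta$ be a measurable minimizer of the empirical risk of $\beta f$ over a fixed interval $[0,\beta_{\max}]$. Then, for every $\varepsilon\in(1/2,1)$,*
$$\mathbb E\,\mathrm{JCW}_\varepsilon(\hat\beta f)\le\bar J_\ell(\varepsilon)+\frac1{n+1}.$$

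*Proof.* (i) We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). For a class of sets with shatter coefficient $S$, with probability at least $1-\rho$, every set $C$ in the class satisfies
$$P(C)-P_n(C)\le2\sqrt{P(C)\,\frac{\ln S(2n)+\ln(4/\rho)}n}.$$

Take the sets $\{(x,y):M(f_\theta(x),y)\ge s\}$. On $2n$ points, membership is determined by which of $2n(K-1)$ linear forms in $(\theta,s)\in\mathbb R^{d+1}$ are nonnegative. Sauer's lemma gives $S(2n)\le(2nK)^{d+1}$. Solving the quadratic inequality yields $\sqrt{P(C)}\le\sqrt{P_n(C)}+2\sqrt\Delta$. At $s=t$, the set $C$ contains the confident-wrong event, and (3) gives $P_n(C)\le(K-1)(1-\varepsilon)$.

(ii) Confidence is continuous and nondecreasing in $\beta$, and the predicted class does not depend on $\beta>0$. So each example is a confident error exactly when $\beta\ge b$, for some $b\in(0,\infty]$ depending on the example.

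The classifier $\hat\beta f$ is stationary on the sample. By Theorem 3.3, at most $k=\lfloor n\bar J_\ell(\varepsilon)\rfloor$ sample points have $b_i\le\hat\beta$. If a new point has $b_{n+1}\le\hat\beta$, then at most $k$ other points have $b_i\le b_{n+1}$. At most $k+1$ of the $n+1$ points can have this last property. By exchangeability, its probability is at most $(k+1)/(n+1)$. ∎

Part (i) covers ridge-regularized ERM with $\ell^\star$. This is a convex program, and it has a solution because $\varphi(m)\ge-\ln(1+|m|)$. The bound involves no Lipschitz constant, parameter radius or smoothing level. In part (ii), the loss of Proposition 4.6 removes the factor $K-1$ at the cost of a one-dimensional nonconvex search.

## 5 Comparison of Losses

The table evaluates Theorem 3.3 for $K=2$, with $m$ the logit margin of the true class. The entries are rounded values of exact formulas. The exponential loss has $A=1/e$ and $B=\frac t2e^{t/2}$. The symmetric balancing loss from propensity estimation has $A=\infty$.

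| Loss | $J_\ell(\varepsilon)$ | $\varepsilon=0.99$ | $0.999$ | $0.9999$ |
|---|---|---|---|---|
| Balancing, $e^{-m}-m$ | $1$ | 1 | 1 | 1 |
| Cross-entropy | $w_2/(w_2+\varepsilon t)$ | 0.058 | 0.039 | 0.029 |
| Exponential, $e^{-m/2}$ | $1/(1+\frac e2te^{t/2})$ | 0.016 | 0.0034 | 0.00080 |
| $\ell^\star$ | $1-\varepsilon$ | 0.01 | 0.001 | 0.0001 |

The balancing loss penalizes confident errors more heavily than $\ell^\star$ does, yet it guarantees nothing. Its reward for confident correct predictions grows linearly, so a few of them can offset many errors. A guarantee requires the reward to grow at most logarithmically. By Theorem 4.7, a linear profile also requires the reward to be unbounded.

## 6 Conclusion

Unconstrained risk minimization does control confident errors, to a degree that depends on the loss. Cross-entropy gives only a logarithmic rate. The convex loss $\ell^\star$ gives $(K-1)(1-\varepsilon)$ under arbitrary misspecification, and no convex strictly proper loss improves this constant as $\varepsilon\to1$. For two classes, its guarantee at every threshold above $0.732$ is the same as that of a calibrated classifier.

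**Limitations and future work.** The results are worst-case statements, and we report no experiments. We do not bound coverage under misspecification, or claim that the minimizer of $\ell^\star$ solves the ReliableNet program. The loss gives large weight to rare confident errors, which may cost statistical efficiency and makes the fit sensitive to outliers. For deep networks, the out-of-sample guarantee relies on held-out temperature scaling. Finally, when $K$ is of order $1/(1-\varepsilon)$, we locate the best convex profile only between orders $1/(t\ln t)$ and $1/\sqrt t$.

## A Appendix

### A.1 A Convex Loss for Many Classes

**Lemma A.1.** *For $K=\lceil e^t\rceil$ and $t\to\infty$, there are convex strictly proper losses with $J_\ell(\varepsilon)=O(t^{-1/2})$.*

Here $(K-1)(1-\varepsilon)\to1$, so the second term in Theorem 4.5(ii) cannot be replaced by a constant.

*Proof.* Put $\eta=t^{-1/2}$, $\gamma=1-\eta$ and $\nu=\eta/\gamma$. With $q=p(\gamma z)$, define $\ell_y=q_y^{-\nu}$.

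This loss belongs to the norm-based family of Tan and Zhang (2022). It is the gradient in $p$ of $(\sum_kp_k^\gamma)^{1/\gamma}$, which is homogeneous of degree one and strictly concave on the simplex. Hence it is strictly proper. It is convex because $-\ln q_y$ is convex in $z$.

With $x=-\ln q_y$, we have $D_y=\nu e^{\nu x}(x-H(q))$. Therefore
$$A\le\sup_x\,\nu e^{\nu x}(\ln K-x)=K^\nu/e.$$

On $\mathcal W_\varepsilon$, with top class $k$, we have $x\ge\gamma t$. Hölder's inequality gives
$$1-q_k\le\sum_{j\ne k}(p_j/p_k)^\gamma\le K^\eta e^{-\gamma t},$$
so $H(q)\le\ln2+(1-q_k)\ln K=O(1)$. Hence $B\ge\nu e^{\eta t}(\gamma t-O(1))$ for large $t$.

Finally, $K^\nu\le2^\nu e^{\nu t}$ and $(\nu-\eta)t=1/\gamma$. It follows that $B/A\ge c\sqrt t$ for an absolute constant $c>0$, and Theorem 3.3 completes the proof. ∎
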